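# On the Stakes Needed for Fictitious Play to Converge in Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a two-person coordination game with n ≥ 6 strategies, in which miscoordination pays between 0 and 1 and coordination pays at least K > 1. It is shown that fictitious play always approaches the set of Nash equilibria if K > ⌈n/2⌉, and that it can fail to do so, on an open set of games, if K < ⌊n/2⌋. For even n the critical value is thus exactly n/2. The same value decides whether players who alternate, or who tremble slightly, are sure to learn to coordinate. In continuous time, with mixed best replies allowed, the critical value lies between n − 4 and n − 1.

---

Fictitious play approaches equilibrium in zero-sum games (Robinson, 1951), in games with identical interests (Monderer and Shapley, 1996), and in nondegenerate games where one player has two strategies (Berger, 2005). Foster and Young (1998) showed that coordination games do not belong on this list. In their doctrines game the players keep passing each other, and in their merry-go-round game they keep chasing each other.

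On the merry-go-round, however, sitting together pays 6 while chasing pays as much as 5. At the other extreme are the pure coordination games studied by Sela and Herreiner (1999), where miscoordination pays nothing. How much must coordination be worth before fictitious play is sure to converge? The perturbation theory of Candogan, Ozdaglar, and Parrilo (2013) does not answer this question, since it gives convergence only to a neighborhood of the equilibria in games close to a potential game. We shall show that, with n ≥ 6 strategies, the critical ratio of coordination to miscoordination payoffs is n/2 when n is even, and is within 1/2 of n/2 when n is odd.

Let both players have strategies 1, . . . , n. Write a(k, l) for Row's payoff when he uses k and Column uses l, and b(k, l) for Column's payoff when she uses k and Row uses l. For K > 1, say that the game has *stakes at least K* if

$$0\le a(k,l),\,b(k,l)\le 1\quad (k\ne l),\qquad a(k,k),\,b(k,k)\ge K .$$

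Every coordination game can be put in this form for some K > 1 without changing best replies. One scales the payoffs down, then adds constants so that the best miscoordination payoff against each strategy is 1. The merry-go-round has stakes 6/5.

A sequence of strategy pairs $(i_t,j_t)$ is a *fictitious play sequence* if, from some period $t_0$ on, each player uses a best reply to the empirical distribution of the other's previous choices. The history before $t_0$ is arbitrary, and so is the breaking of ties. A game has the *fictitious play property* if, for each such sequence, all limit points of the empirical distributions are Nash equilibria. The players *coordinate* if $i_t=j_t$ for some $t\ge t_0$. Their common strategy is then the unique best reply for both of them forever after.

## 2. High stakes.

Suppose that Row has just used strategy k. Each time Column uses k, its cumulative payoff to Row jumps by at least K. So long as Row does not copy her, the cumulative payoff of his best strategy rises by at most 1 per period. Hence about K periods must pass for each use of k. But two strategies are used in every period, so the players need about 2K strategies to keep out of each other's way. The proof below makes this count precise, and deals with the possibility that they do copy each other.

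**Theorem 1.** *Let n ≥ 5 and K > ⌈n/2⌉. Every n × n game with stakes at least K has the fictitious play property. In almost every such game (in the sense of Lebesgue measure), the players coordinate along every fictitious play sequence.*

**Proof.** Put m = ⌈n/2⌉, and note that K > 3. Define the *scores* of strategy k by

$$S_k(t)=\sum_{s<t}a(k,j_s),\qquad T_k(t)=\sum_{s<t}b(k,i_s).$$

Let M(t) and N(t) be the highest scores of Row and Column. Call $g_k=M-S_k$ and $h_k=N-T_k$ the *deficits* of k. From $t_0$ on, each player uses a strategy whose deficit is zero.[^1]

Fix a sequence along which the players never coordinate. For $t\ge t_0$, say that Row *imitates* in period t + 1 if $i_{t+1}=j_t$, and that Column imitates if $j_{t+1}=i_t$. If both do, there is a *swap*. When Row does not imitate in period t + 1, his new strategy has gained at most 1 in period t. Thus $M(t+1)\le M(t)+1$, and

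$$g_k(t+1)\le g_k(t)+1\ \text{ for all }k,\qquad g_{j_t}(t+1)\le g_{j_t}(t)+1-K. \tag{1}$$

The same holds for Column.

**Lemma 1.** *If either player ever imitates, there are two strategies i and j such that the outcome is (i, j) or (j, i) in every sufficiently late period. The deficits of i and j are bounded.*

**Proof.** We first show that a swap occurs. Suppose not, and let Row imitate in period t + 1, so that $j_t=i_{t+1}=k$. Since Column does not imitate in that period, $N(t+1)\le N(t)+1$. Since $T_k(t)=N(t)$, we obtain

$$T_k(t+2)\ge N(t)+K,\qquad T_l(t+2)\le N(t)+2\quad(l\ne k).$$

Thus k leads all her other strategies by more than 1, and she imitates in period t + 2 by using k. The same argument, with the players interchanged, shows that Row imitates in period t + 3 by using k.

Now $j_{t+3}\ne k$ because there is no coordination, and $j_{t+3}\ne i_{t+2}$ because there is no swap. So $j_{t+3}$ gains at most 1 in period t + 2, having trailed k by more than 1. It cannot be a best reply, which is a contradiction.

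Suppose then that (i, j) is played in period t and (j, i) in period t + 1. For $l\notin\{i,j\}$, put $D=S_i+S_j-2S_l$. Since j is Row's best reply in period t + 1 and i was his best reply in period t, we have $D(t+1)\ge-1$. Each period in which Column uses i or j raises D by at least K − 2 > 1, and Row does not use l while D > 0. The same is true for Column. By induction both players stay in {i, j}, and they always disagree.

Finally, $S_i-S_j$ falls whenever it is positive, for then Row uses i and Column uses j. Likewise it rises whenever it is negative. Hence it is bounded, and so is $T_i-T_j$. This proves Lemma 1.

**Lemma 2.** *If neither player ever imitates, then n = 2m, all deficits are bounded, and each strategy is used t/m + O(1) times in the first t periods, counting both players.*

**Proof.** Let d be a positive integer exceeding all deficits in period $t_0$, and put $s_0=t_0-d$. We count only uses from $t_0$ on. Let s be a period in which Row uses k, or let $s=s_0$. Take $t\ge\max(s,t_0)$, and suppose that Column uses k exactly u times in periods s + 1, . . . , t. Summing (1) gives

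$$0\le g_k(t+1)\le t-s+1-uK. \tag{2}$$

Since K > m and t − s is an integer, it follows that

$$t-s\ge um. \tag{3}$$

The same holds with the players interchanged.

Let $U_k(t)$ be the number of uses of k through period t. Divide these uses into maximal runs by the same player. Apply (3) to each run, taking t to be its last period and s the last period of the preceding run (or $s_0$). Adding the results shows that

$$\sigma_k(t):=t-s_0-mU_k(t)\ge0 .$$

On the other hand, for $t\ge t_0$,

$$\sum_k\sigma_k(t)=n(t-s_0)-2m(t-t_0+1).$$

If n < 2m this is eventually negative, which is impossible. So n = 2m, and $0\le\sigma_k(t)\le nd$ for all k and t. This gives the stated number of uses.

Now let s be Row's last use of k up to period t (or $s_0$ if there is none), and define u as before. Then $t-s-um=\sigma_k(t)-\sigma_k(s)\le nd$, so (2) gives $g_k(t+1)\le nd+1$. Column's deficits are bounded in the same way. This proves Lemma 2.

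In either case there is a set Z of at least two strategies with three properties. Eventually only strategies in Z are used; their deficits are bounded; and each of them is used with total frequency 2/|Z|. Let (p, q) be a limit point of the empirical distributions. Then p and q are supported on Z, and every strategy in Z is a best reply to each of them. Hence (p, q) is a Nash equilibrium, which proves the first assertion. Moreover

$$p_k+q_k=2/|Z|\quad\text{for all }k\in Z. \tag{4}$$

Outside a proper algebraic set of games, the indifference conditions on Z determine p and q as rational functions of the payoffs. These functions do not satisfy (4) identically, since in a pure coordination game $q_k$ is proportional to 1/a(k, k) and $p_k$ to 1/b(k, k). There are finitely many sets Z, so failure to coordinate is confined to a null set of games. This completes the proof of Theorem 1.

## 3. The courtyard game.

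Two friends make a daily visit to a museum with n rooms. They would most like to choose the same room, which is worth K to each. The museum has two wings of m = ⌊n/2⌋ rooms that face each other across a courtyard, and one further room if n is odd. Call the wings $R=\{r_0,\dots,r_{m-1}\}$ and $C=\{c_0,\dots,c_{m-1}\}$, with subscripts read modulo m.

If Row is in R and Column is in C, they can wave to each other. This is worth $1-\varepsilon+\varepsilon v$ to a player whose *view* is v. The views are (1, 0) at $(r_i,c_i)$, (0, 1) at $(r_i,c_{i+1})$, and (γ, γ) at all other pairs, where 0 < γ < 1/2. Every other way of missing each other is worth 0. Call this game G.

| | $c_0$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|
| $r_0$ | 1, 0 | 0, 1 | γ, γ | γ, γ |
| $r_1$ | γ, γ | 1, 0 | 0, 1 | γ, γ |
| $r_2$ | γ, γ | γ, γ | 1, 0 | 0, 1 |
| $r_3$ | 0, 1 | γ, γ | γ, γ | 1, 0 |

Table 1. Views in the courtyard game for m = 4.

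If Column spreads her visits evenly over C, then crossing the courtyard is worth only K/m to Row. So we need a stable cycle whose frequencies stay nearly uniform on each wing. For m = 3 and γ = 0 the views form the game of Shapley (1964), whose cycle is far from uniform. We shall shrink the cycle by letting γ approach 1/2, where the views become constant-sum. Sparrow, van Strien, and Harris (2008) found such shrinking in 3 × 3 games; here it is needed for every m.

**Theorem 2.** *Let n ≥ 6 and 1 < K < ⌊n/2⌋. There is a nonempty open set of n × n games with stakes at least K that do not have the fictitious play property.*

**Proof.** We begin in continuous time. A *path* is an absolutely continuous pair of count vectors (P(τ), Q(τ)), τ ≥ 1, with two properties. It starts at a pair of mixed strategies, and for almost every τ the derivatives P′ and Q′ are mixed best replies to Q and P respectively. Its *beliefs* are (P(τ), Q(τ))/τ. Scores and deficits are computed from the counts as before.

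Following Foster and Young, we study a *chase* through a recursion for the lengths of its stages.[^2] In stage 2i the players use $(r_i,c_i)$, and in stage 2i + 1 they use $(r_i,c_{i+1})$. A stage ends when the next room of the player with view 0 draws level in score with that player's present room. Let $t_s$ be the length of stage s.

A room that has been abandoned is taken up again 2m − 2 stages later. During these stages, for either player, the score of the room in use exceeds that of the abandoned room by an amount whose successive rates of change are ε times

$$1,\quad \underbrace{-\gamma,\ 1-\gamma,\ \dots,\ -\gamma,\ 1-\gamma}_{m-2\text{ pairs}},\quad -1. \tag{5}$$

This amount is zero at both ends. Therefore

$$t_s=t_{s-2m+3}+\sum_{l=1}^{m-2}\big[(1-\gamma)\,t_{s-2l+1}-\gamma\,t_{s-2l}\big]. \tag{6}$$

The characteristic polynomial of (6) is

$$\chi(z)=z^{2m-3}-1-\big((1-\gamma)z^2-\gamma z\big)\sum_{l=0}^{m-3}z^{2l}.$$

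**Lemma 3.** *The polynomial χ has a simple real zero λ > 1, and its other zeros lie in the closed unit disc. Moreover λ → 1 as γ → 1/2.*

**Proof.** We have $(z^2-1)\chi(z)=z^{2m-3}F(z)-H(z)$, where

$$F(z)=z^2-(1-\gamma)(z+1),\qquad H(z)=\gamma z(z+1)-1.$$

Since F(−1) > 0, F(0) < 0, and F(1) < 0, one zero of F lies in (−1, 0) and the other exceeds 1. For $z=e^{i\theta}$, direct expansion gives

$$|F(z)|^2-|H(z)|^2=4(1-2\gamma)\sin^2\theta\ge0.$$

By Rouché's theorem, $z^{2m-3}F-\rho H$ has 2m − 2 zeros in the open unit disc whenever 0 ≤ ρ < 1. Its degree is 2m − 1. Letting ρ → 1, we see that χ has at most one zero outside the closed disc, counting multiplicity. Since χ(1) = −(m − 2)(1 − 2γ) < 0, there is such a zero λ, and it is real and greater than 1.

When γ = 1/2 and z > 1,

$$\chi(z)=(z-1)\Big[\sum_{l=0}^{2m-4}z^l-\tfrac12\sum_{l=0}^{m-3}z^{2l+1}\Big]>0.$$

Thus, for any fixed z > 1, we have λ < z once γ is close enough to 1/2. This proves Lemma 3.

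Now lay stages of length $\kappa\lambda^s$, for all integers s, end to end along (0, ∞). Choose κ so that time 1 is the midpoint of stage 0, and let the counts be the times spent in each room. We claim that, for suitable γ and ε, this *reference chase* is a path.

Consider the payoff that a player has actually accumulated, minus the score of a given room in that player's wing. This difference is constant while the room is in use. It has no net change over an absence, because χ(λ) = 0, and it tends to 0 as τ → 0. Hence it is zero whenever the room is in use.

By (5), its values at the successive stage ends of an absence, divided by ε times the length of the first stage, tend to

$$1,\ \tfrac12,\ 1,\ \dots,\ \tfrac12,\ 1,\ 0$$

as γ → 1/2. Fix γ so close to 1/2 that all but the last of these values are positive and $K\lambda^{2m}<m$. Then fix ε > 0 so that $K\lambda^{2m}<m(1-\varepsilon)$. The room in use is now always a best room in its wing.

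Multiplying time by λ² multiplies the counts by λ² and shifts them by one room. Since counts never decrease, those of any two rooms in a wing differ by a factor of at most $\lambda^{2m}$. So no room has frequency above $\lambda^{2m}/m$. A player's rooms outside his or her wing therefore have expected payoff less than 1 − ε, and are never best replies. This proves the claim.

The beliefs of the reference chase run around a closed polygon Γ. At each point of Γ, Row puts positive weight on m ≥ 3 rooms, of which at most two are best replies. So Γ contains no Nash equilibrium. Choose an open neighborhood V of Γ, in the space of mixed strategy pairs, whose closure contains no equilibrium, and on whose closure Row's best replies lie in R and Column's lie in C. Let ξ* ∈ Γ be the beliefs at time 1.

**Lemma 4.** *There are a closed ball U about ξ\* and an integer L such that, along every path starting in U, the beliefs stay in V and lie in the interior of U at some time in [2, L].*

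**Proof.** Given initial counts ξ, run the chase formally from stage 0, ending each stage when the two relevant scores are equal. These scores approach each other at rate ε. So the lengths $t_s(\xi)$, which might be negative, are linear functions of ξ. They satisfy (6) for s ≥ 2m − 2. By Lemma 3,

$$t_s(\xi)=\ell(\xi)\,\kappa\lambda^s+O\big((s+1)^{2m}\|\xi\|\big), \tag{7}$$

where ℓ is linear and ℓ(ξ*) = 1. In particular, the counts and scores at the end of stage s differ from those of the reference chase by $O(\lambda^s\|\xi-\xi^*\|)$, uniformly in s.

The formal chase is a path provided that the stage lengths are positive and that, at the start and at every stage end, the rooms used in the adjoining stages score strictly more than all others. In the reference chase these lengths and margins are at least a constant times $\lambda^s$. Hence they remain positive for all ξ in a small ball U. If U is small enough, the same estimate keeps the beliefs in V and gives ℓ(ξ) ≥ 1/2.

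There is no other path from ξ. Best replies are unique inside each stage. At the end of a stage one player still has a unique best reply, and using it breaks the other's tie in favor of the next room.

Finally, by (7), the beliefs at the ends of stage s approach the corresponding vertices of Γ as s → ∞, uniformly on U. Within a stage the beliefs move along a line segment. So if s is a fixed large multiple of 2m, they pass through the interior of U during stage s. This proves Lemma 4.

We return to discrete time by a compactness argument, in the manner of Benaïm, Hofbauer, and Sorin (2005). An *η-best reply* is a strategy whose expected payoff in G is within η of the maximum.

**Lemma 5.** *The following holds for all sufficiently small η > 0. Suppose that the empirical distributions lie in U after t ≥ 1/η periods, and that both players use η-best replies in all but at most ηt of the periods t + 1, . . . , Lt. Then the empirical distributions stay in V throughout these periods, and lie in U after at least one of them.*

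**Proof.** Otherwise take counterexamples with η → 0. Interpolate their counts linearly, and divide both time and counts by t. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on [1, L].

Suppose that a strategy is not a best reply at some time in the limit. Then, for small η, it is not an η-best reply near that time, so its limiting count is constant there. The limit is therefore a path starting in U. By Lemma 4 and uniform convergence, the conclusion holds far out in the subsequence. This contradiction proves Lemma 5.

Fix such an η, and consider the games whose payoffs are within η/3 of those of G. Their best replies are η-best replies. If η is small enough, they also inherit the two properties of the closure of V. In any of them, choose a long initial history whose empirical distributions lie in U, and continue by fictitious play. Repeated use of Lemma 5 shows that the distributions stay in V forever. So the players never coordinate, and no limit point is an equilibrium.

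Among these games, those with off-diagonal payoffs in (0, 1) and diagonal payoffs above K form a nonempty open set. This completes the proof of Theorem 2.

Theorems 1 and 2 identify the critical stakes as n/2 for every even n ≥ 6. They do not decide the boundary case K = n/2. For odd n they leave open the interval from (n − 1)/2 to (n + 1)/2.

## 4. Variants of fictitious play

It is natural to ask whether the value n/2 depends on the details of the learning rule. In *alternating* fictitious play, Column sees Row's current move before making her own (Berger, 2007). In fictitious play with *trembles*, each player in each period independently chooses a uniformly random strategy with probability δ, and otherwise uses a best reply to the whole history. Kaniovski and Young (1995) analyzed perturbations of this kind in 2 × 2 games. Say that play *settles* if some strategy k is the unique best reply for both players in all sufficiently late periods.

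Foster and Young conjectured that noise must be combined with forgetting if coordination is to be assured in all coordination games. The next theorem shows, for even n ≥ 6, at what stakes small trembles become sufficient by themselves.

**Theorem 3.** *(i) In an n × n game with stakes at least K > ⌈n/2⌉, every alternating fictitious play sequence settles.*

*(ii) In an n × n game with stakes at least K > n/2, fictitious play with trembles settles with probability one for all sufficiently small δ > 0.*

*(iii) In the games constructed for Theorem 2, some alternating sequence does not settle and has no equilibrium limit point. For all sufficiently small δ > 0, the same is true with positive probability of fictitious play with trembles.*

**Proof.** (i) Put m = ⌈n/2⌉, and number the moves of the two players consecutively. If, after the initial history, a move repeats the one before it, then play settles. Otherwise (1) holds each time a player observes a move.

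Suppose that one player uses k at move s, and that the other then uses it u ≥ 1 times, the last at move t. The first player observes (t − s + 1)/2 moves in this interval. As in (2), this integer is at least uK, and hence it is also at least um + 1. Adding the two bounds gives t − s ≥ u(K + m). The first run of uses satisfies the same bound up to a constant. Summing over runs, we find that each strategy accounts in the long run for at most a fraction 1/(K + m) < 1/n of the moves. This is impossible.

(ii) Let B be the largest payoff. Take δ so small that

$$(1-2\delta)(K-1)>2\delta B,\qquad (1-2\delta)(2K-n)>2\delta nB. \tag{8}$$

Put $\varphi_k=\max(g_k,h_k)$, and call a period *close* if $\varphi_k\le B+1$ for some k.

Starting from a close period, there is a fixed positive probability that both players tremble to this k for more than (B + 1)/(K − 1) periods in a row. This makes k the unique best reply for both. While it remains so, its smallest lead rises by at least K − 1 in a period without trembles, and falls by at most B in any other period. By the first inequality in (8), the lead dominates a random walk with positive drift.

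Thus the probability of settling, conditional on any history ending in a close period, is bounded away from zero. By Lévy's zero-one law, almost surely either play settles or only finitely many periods are close.

Consider a period t that is not close and has no tremble, and let (i, j) be the outcome. Since $h_j(t)=0$, we have $g_j(t)>B+1$, so $i\ne j$ and $g_j(t+1)>1$. Hence j does not become a best reply for Row, and (1) holds for him. By symmetry it holds for Column too, so $h_j(t+1)\le1$. It follows that $\varphi_j=g_j$ at both t and t + 1, and $\varphi_j$ falls by at least K − 1. So does $\varphi_i$, and every other $\varphi_k$ rises by at most 1.

Therefore $\sum_k\varphi_k$ falls by at least 2K − n in such a period. In a period with a tremble it rises by at most nB. If only finitely many periods were close, the second inequality in (8) and the strong law of large numbers would make this nonnegative sum tend to −∞. This proves (ii).

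(iii) Alternation changes Column's beliefs by O(1/t). After a long initial history both players therefore use η-best replies, and Lemma 5 applies as before.

With trembles, take 2δL < η. The probability that more than ηt of the periods t + 1, . . . , Lt contain a tremble is exponentially small in t. So, for large $t_1$, there is positive probability that this happens for no $t\ge t_1$. This event is independent of the first $t_1$ periods, which end in U with positive probability. When both events occur, Lemma 5 keeps the distributions in V forever. This completes the proof of Theorem 3.

Passing to continuous time has a much larger effect. The paths defined in section 3 allow both players to mix over a large common set of strategies. This roughly doubles the stakes that are needed.

**Theorem 4.** *(i) In an n × n game with stakes at least K > n − 1, every limit point of the beliefs along every path is a Nash equilibrium.*

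*(ii) If 1 < K < n − 4, there is an n × n game with stakes at least K in which the beliefs along some path cycle forever and have a limit point that is not an equilibrium.*

**Proof.** (i) Let I and J be the sets of pure best replies of Row and Column, and put x = P′, y = Q′, and $\varphi_k=\max(g_k,h_k)$. At almost every time, all the scores, deficits, and $\varphi_k$ are differentiable. At such a time $g_k'=0$ for k ∈ I and $h_k'=0$ for k ∈ J.

Suppose that I ≠ J, say i ∈ I \ J. Then $y_i=0$, so $M'=S_i'\le1$, and $g_k'\le1-Ky_k$ for all k. Some j has $y_j\ge1/(n-1)$, so $g_j'<0$ and j ∈ J \ I. By the same reasoning $h_k'\le1-Kx_k$ for all k.

It follows that $\varphi_k'\le1-K(x_k+y_k)$ when k ∉ I ∩ J, and that $\varphi_k'=0\le2-K(x_k+y_k)$ when k ∈ I ∩ J. Since |I ∩ J| ≤ n − 2, every set Z containing I ∪ J satisfies

$$\sum_{k\in Z}\varphi_k'\le |Z|+|I\cap J|-2K\le2(n-1-K)<0. \tag{9}$$

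Taking Z to be the set of all strategies, we see that I = J at some time. Choose such a time $\tau_0$ at which the common set, now called Z, is as small as possible.

No strategy outside Z is ever a best reply again. For suppose that $\tau_1$ is the first later time at which one is. Between $\tau_0$ and $\tau_1$ the opponent has used only Z, which has at most n − 1 members. So some member of Z has gained at least $K(\tau_1-\tau_0)/(n-1)$ in score. The outsider has gained at most $\tau_1-\tau_0$, which is less, a contradiction.

At almost every later time, then, either (9) holds or I = J = Z, in which case $\sum_{k\in Z}\varphi_k$ is zero and has derivative zero. This nonnegative sum vanishes at $\tau_0$, so it vanishes forever. Thus only Z is used and all its members remain best replies, which proves (i).

(ii) Divide the strategies into $R=\{r_1,r_2\}$, $C=\{c_1,c_2\}$, and a set Z of size n − 4. Put β = K/(n − 4) < 1, and take α > 0 so small that α ≤ 1/2, α + β ≤ 1, and 2Kα < β(1 − 2α). Say that Row *wins* at $(r_1,c_1)$ and $(r_2,c_2)$, and that Column wins at the other two pairs in R × C.

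Let every diagonal payoff be K. For z ∈ Z, r ∈ R, and c ∈ C, put

$$a(z,c)=1,\qquad a(r,z)=\beta+\alpha,\qquad a(r,c)=\begin{cases}\alpha+\tfrac12&\text{if Row wins,}\\ \alpha&\text{if he loses.}\end{cases}$$

Row's other payoffs are 0. Define Column's payoffs in the same way, with R and C interchanged.

For each integer s, let stage s occupy $[2^s,2^{s+1}]$. Let the stages run cyclically through the pairs $(r_1,c_1),(r_1,c_2),(r_2,c_2),(r_2,c_1)$. In each stage the winner puts weight α, and the loser weight 2α, on his or her member of the pair. The remaining weight is spread evenly over Z.

Suppose that Column's weight on c is w. Then all of Row's strategies in Z earn β(1 − w) + w, which is more than his strategies in C earn. A strategy in R earns α − w/2 more than those in Z if it wins against c, and α − w more if it loses.

Measured relative to Z, therefore, the member of R in use earns 0. During its two-stage absence it earns −α in the first stage and α/2 in the second, which is twice as long. As in section 3, its score equals that of Z while it is in use, and is strictly lower during an absence. The same holds for Column, so we have a path.

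The beliefs repeat when time is multiplied by 16. In the middle of any stage, the absent member of R has positive frequency but is not a best reply. This completes the proof of Theorem 4.

For every n ≥ 10 one can choose K between ⌈n/2⌉ and n − 4. The game of Theorem 4(ii) then has the fictitious play property, although its continuous-time process has a cycle. So Theorem 1 cannot be obtained by the usual method of proving convergence in continuous time and then approximating. The cycle requires the players to share many strategies at once, and Lemmas 1 and 2 show that at these stakes discrete fictitious play cannot follow it.

[^1]: The terms "score," "stage," and "chase" are taken from Foster and Young (1998). The idea of tracking the growth of the highest score appears in Monderer, Samet, and Sela (1997).

[^2]: Krishna and Sjöström (1998) also study cycles through the linear map that governs their stage lengths.
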